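\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normF}[1]{\lVert#1\rVert_F}
\newcommand{\normA}[1]{\lVert#1\rVert_{\mathrm{abs}}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

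\begin{document}
\title[Derivative-free Newton steps without Jacobian recovery]
{Nearly optimal derivative-free Newton steps for least squares problems whose Jacobians cannot be recovered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how many residual evaluations a Newton step requires when the Jacobian is only loosely related to a sparse matrix.
Let the Jacobian be $S+E$, where $S$ has at most $s$ nonzero entries per row in unknown positions, and the entrywise absolute value of $E$ has spectral norm at most $\rho$ times the smallest singular value of the Jacobian.
We construct a randomized Levenberg-Marquardt type algorithm that computes an inexact Newton step from $O((s+\rho^2)\log^3(n\kappa))$ evaluations, where $n$ is the dimension and $\kappa$ bounds the condition number. For $s=0$ it has a variant with only convex subproblems.
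The algorithm converges globally almost surely for uniformly nonsingular square systems, and its steps give a locally convergent iteration for overdetermined zero-residual problems.
The order $\min\{n,s+\rho^2\}$ is necessary, and for $\rho\ge3$ the optimal deterministic order is $\min\{n,s+\rho\sqrt n\}$ up to a logarithm.
In contrast, already for bounded $\rho$, approximating the Jacobian takes $\Omega(n)$ evaluations, and so does finding an approximate stationary point when the residual is large.
\end{abstract}

\maketitle

\section{Introduction}

When residuals are produced by a simulation, the cost of fitting or solving a model is measured by the number of simulation runs. We study this cost for the problem
\begin{equation}\label{eq:nls}
\min_{x\in\R^n}\ f(x)=\frac12\norm{F(x)}^2,
\end{equation}
where $F:\R^n\to\R^m$ is smooth, $m\ge n\ge2$, and only values of $F$ can be observed. One evaluation yields, by a finite difference, one product $J(x)v$ with the Jacobian. Products with $J(x)^T$ are not available.

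Model-based methods for \eqref{eq:nls} first approximate $J(x)$ and then take a Gauss-Newton or Levenberg-Marquardt (LM) step. Cartis and Roberts \cite{CR} interpolate at $n+1$ points for this purpose. Curtis et al.\ \cite{CPR} observed that a known sparsity pattern can make far fewer points sufficient. Feng et al.\ \cite{FWF} removed the need to know the pattern. Assuming that every row of $J(x)$ has at most $s$ nonzero entries, they recover the rows by $\ell_1$ minimization from $O(s\log(n/s))$ common random directions, show that the model is accurate in the spectral norm, and deduce almost-sure convergence of an LM method. Related recovery results for matrices are due to Park and Nakatsukasa \cite{PN} and Amsel et al.\ \cite{Amsel}.

A single dense row is enough to defeat this approach, and the usual remedies use the transpose. Coleman and Verma \cite{CV} combine forward and reverse differentiation. Musco and Ramesh \cite{MR} recover a matrix with a known pattern of degeneracy $q$ from $2q$ products with the matrix and its transpose. Jambulapati et al.\ \cite{JLMSST} learn preconditioners for dense graph Laplacians from polylogarithmically many products, but those matrices are symmetric. Jacobian-free Newton-Krylov methods \cite{KK} need neither a model nor a transpose. However, GMRES takes $n$ steps on a cyclic permutation matrix \cite{NRT}. Derezi\'nski et al.\ \cite{DEM} recently proved that every transpose-free algorithm, even a randomized one, needs $\Omega(n)$ products for some orthogonal matrices; see also Halikias et al.\ \cite{HHT} on transpose-free computation. Some structure is therefore necessary.

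In this paper, we show that much less structure is needed to solve the Newton equation than to recover the Jacobian. For a matrix $E$, let $|E|$ be its entrywise absolute value, and put $\normA{E}=\norm{\,|E|\,}$. Suppose that
\begin{equation}\label{eq:structure}
J(x)=S+E,\qquad \normA{E}\le\rho\,\smin(J(x)),
\end{equation}
where $\rho\ge1$ and each row of $S$ has at most $s$ nonzero entries. Neither the pattern of $S$ nor the splitting is known. The sparsity assumption of \cite{FWF} is the case $E=0$. Here $E$ may be dense, may have full rank and arbitrary signs, and may be the whole Jacobian. Up to logarithmic factors, we obtain the following worst-case numbers of evaluations, stated for $\rho\ge4$.
\begin{center}
\smallskip
\begin{tabular}{ll}
\hline
Task & Evaluations\\
\hline
inexact Newton step, randomized & $\min\{n,\ s+\rho^2\}$\\
inexact Newton step, deterministic & $\min\{n,\ s+\rho\sqrt n\}$\\
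Jacobian model accurate in the spectral norm & $n$\\
stationary point of a linear problem with large residual & $n$\\
\hline
\end{tabular}
\smallskip
\end{center}
The main result is the upper bound in the first line. It implies that polylogarithmically many evaluations give a Newton step whenever the Jacobian is well conditioned and has boundedly many nonzero entries per column, or nonnegative entries, or absolute row and column sums of the order of its norm. To our knowledge, no polylogarithmic transpose-free bound was known for any of these three classes. By the third line, such a bound cannot be obtained from first-order accurate Jacobian models. Unlike \cite{FWF}, we require full column rank and a zero or small residual, and the last line shows that a restriction on the residual is unavoidable. The first two lines give an exponential gap between randomized and deterministic methods. A gap for a different criterion, the backward error, was found by Derezi\'nski et al.\ \cite{DMMM}.

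We choose interpolation directions by running the current solver on a homogeneous system. This idea comes from adaptive and bootstrap algebraic multigrid \cite{Brezina,Brandt}. Our contribution is to combine it with a compressed sensing estimate that holds, with the same constants, for \emph{every} covariance of the directions. A logarithmic number of models, each accurate only on average, then yields a solver that is accurate for all right-hand sides.

First, we describe the algorithm in Section \ref{sec:alg}. Second, we prove in Section \ref{sec:models} that its models are accurate in mean square and that together they invert the Jacobian (Theorem \ref{thm:main}). Third, we derive convergence and evaluation bounds for \eqref{eq:nls} in Section \ref{sec:conv}. Section \ref{sec:lower} contains the lower bounds and the deterministic case. The results are theoretical, and the constants have not been optimized.

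Notations: $\norm{\cdot}$ is the Euclidean or spectral norm and $\normF{\cdot}$ is the Frobenius norm. We write $\smin(B)=\min_{\norm v=1}\norm{Bv}$, $B^+$ for the pseudoinverse, and $\preceq$ for the semidefinite order. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. Logarithms are natural unless a base is shown, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Derivative-free LM algorithm with bootstrapped directions}\label{sec:alg}

In this section, we define the class of Jacobians, construct a solver for the Newton equation from values of $F$, and embed it in a damped iteration.

\begin{definition}
Fix an integer $0\le s\le n$ and numbers $K,M\ge\mu>0$. Let $\cJ$ be the set of matrices $B=S+E\in\R^{m\times n}$ such that each row of $S$ has at most $s$ nonzero entries, $\normA E\le K$, and $\norm B\le M$. Put
\[
\cJ_\mu=\{B\in\cJ\mid\smin(B)\ge\mu\},\qquad \rho=K/\mu,\qquad \kappa=M/\mu .
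\]
\end{definition}

The function $\normA{\cdot}$ is a norm, and $\norm E\le\normA E\le\normF E$. The following bounds do not involve the dimension.
\begin{enumerate}[(a)]
\item If all row and column sums of $|E|$ are at most $K$, then $\normA E\le K$.
\item If $E$ has nonnegative entries, then $\normA E=\norm E$.
\item If the nonzero entries of $E$ can be divided into two groups, one with at most $q$ entries per row and the other with at most $q$ entries per column, then $\normA E\le2\sqrt q\,\norm E$.
\end{enumerate}
For (c), let $E'$ consist of the first group. The Cauchy-Schwarz inequality gives $\norm{\,|E'|x}^2\le q\sum_{i,j}E_{ij}^2x_j^2\le q\norm E^2\norm x^2$, and the second group is treated by transposition. Case (c) includes all patterns of degeneracy $q$ in the sense of \cite{MR}: assign each entry to whichever of its row and column is deleted first.

The bounds $s,K,M,\mu$ and a Lipschitz constant $L>0$ of $J$ are inputs of the algorithm. We set
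\begin{equation}\label{eq:param}
\begin{gathered}
\Lambda=\log(2n),\qquad T=\big\lceil\log_2(8\kappa\sqrt{2n})\big\rceil,\qquad \bar r=\lceil16\rho^2\log n\rceil,\\
\ell=1+\lceil\log_2\bar r\rceil,\qquad \eta=\frac{\mu}{2^{15}\kappa nT\ell},\\
p_0=\big\lceil128s\Lambda+64\log(6T(\bar r+1))\big\rceil,\qquad p_1=\lceil768^2\rho^2\Lambda\rceil .
\end{gathered}
\end{equation}

Let $z$ be a base point at which $F(z)$ is known and $A=J(z)\in\cJ_\mu$. To \emph{probe} a direction $v\ne0$ means to compute, with one evaluation,
\[
\tA(v)=\frac{\norm v}{\sigma}\Big(F\Big(z+\sigma\frac{v}{\norm v}\Big)-F(z)\Big),\qquad \sigma=\frac{2\eta}{L}.
\]
We put $\tA(0)=0$. By the Lipschitz continuity of $J$,
\begin{equation}\label{eq:probe}
\norm{\tA(v)-Av}\le\eta\norm v,\qquad \forall v\in\R^n.
\end{equation}
The set of interpolating models is
\begin{equation}\label{eq:C}
\cC=\big\{B\in\cJ\mid \norm{Bv-\tA(v)}\le\eta\norm v\ \text{for all $v$ probed so far at $z$}\big\}.
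\end{equation}
It shrinks as probes are added, and it always contains $A$.

We use families of models $B_1,\dots,B_r$ that satisfy
\begin{equation}\label{eq:family}
\frac1r\sum_{j=1}^rB_j^TB_j\succeq\frac{\mu^2}{25}I .
\end{equation}
Such a family defines the matrix
\begin{equation}\label{eq:Z}
Z=(\bar B^T\bar B+\Gamma)^{-1}\bar B^T,\quad
\bar B=\frac1r\sum_{j=1}^rB_j,\quad
\Gamma=\frac1r\sum_{j=1}^r(B_j-\bar B)^T(B_j-\bar B).
\end{equation}
Thus $-ZF(z)$ is an LM step for the mean model, damped in the directions in which the models disagree. For $r=1$ it is a Gauss-Newton step.

Algorithm \ref{alg:setup} constructs $T$ matrices of this kind. The directions at level $t$ are obtained by applying the earlier levels to the system $Av=0$. The solution of that system is zero, so the iterates are themselves the errors that the earlier levels fail to remove. The factor $2$ and the fresh vectors in \eqref{eq:dir} serve to control the propagation of finite difference errors.

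\begin{algorithm}[ht]
\caption{Setup at a base point $z$.}\label{alg:setup}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Repeat $p_0+p_1$ times: draw new independent Gaussian vectors $g_0,\dots,g_t\in\R^n$, compute
\begin{equation}\label{eq:dir}
v_0=g_0,\qquad v_{i+1}=2\big(v_i-Z_i\tA(v_i)\big)+g_{i+1}\quad(0\le i<t),
\end{equation}
and probe $v_t$.
\STATE Select models by one of the following rules.\\
\emph{Variant I.} Take $r=1$ and any $B_1\in\cC$ with $\smin(B_1)\ge\mu$.\\
\emph{Variant II} (for $s=0$ and $M=K$). Run Algorithm \ref{alg:convex}.
\STATE Define $Z_t$ by \eqref{eq:Z}. If Algorithm \ref{alg:convex} failed, set $Z_t=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All selections are understood to be measurable. The problem in Variant I is feasible, since $A$ solves it. It needs no evaluations, but it is nonconvex, and we make no claim about its running time.

Variant II spends further probes in order to avoid nonconvexity. It is a matrix multiplicative weights iteration (cf.\ \cite{AK}), which probes the directions in which the models selected so far are nearly singular. Earlier probes are reused through a dyadic decomposition, as in the Rademacher-Menshov inequality. In its description we write
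\[
\Phi_j=\exp(-H_j/2),\qquad \phi_j=\normF{\Phi_j}^2=\tr\exp(-H_j).
\]

\begin{algorithm}[ht]
\caption{Selection of models by convex subproblems.}\label{alg:convex}
\begin{algorithmic}[1]
\STATE Set $H_0=0\in\R^{n\times n}$ and $a=0$.
\FOR{$j=0,\dots,\bar r-1$}
\STATE If $\phi_j\le\phi_a/2$, set $a=j$.
\STATE If $j=a$, set $\Delta_j=\Phi_j$. Otherwise set $\Delta_j=\Phi_j-\Phi_{j-2^h}$, where $2^h$ is the largest power of two dividing $j-a$.
\STATE Probe $\Delta_jg$ for $p_0+\lceil\ell^2p_1\normF{\Delta_j}^2/\phi_a\rceil$ new independent Gaussian vectors $g$.
\STATE Choose any $B_{j+1}\in\cC$ and set $H_{j+1}=H_j+K^{-2}B_{j+1}^TB_{j+1}$.
\STATE If $\phi_{j+1}\le1/n$, return $B_1,\dots,B_{j+1}$.
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

For $s=0$ and $M=K$, a point of $\cC$ is given by the convex problem
\begin{equation}\label{eq:absmin}
\min_B\ \normA B\qquad\text{s.t.}\quad\norm{Bv-\tA(v)}\le\eta\norm v\ \text{ for all probed }v,
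\end{equation}
which takes the place of the row-wise $\ell_1$ minimization of \cite{FWF}. It is a semidefinite program, because $\normA B$ is the least value of $\norm Y$ subject to $-Y_{ij}\le B_{ij}\le Y_{ij}$. An exact minimizer is not needed. If the input $K$ is doubled and $\sigma$ is replaced by $\eta/L$, then $\cC$ contains the Frobenius ball of radius $\eta/2$ around $A$. The ellipsoid method then finds a point of $\cC$ in a number of steps polynomial in $m$, $n$ and $\log\rho$. By (c), Variant II also applies to matrices with a sparse part, after both $K$ and $M$ are replaced by $K+\sqrt s\,(K+M)$.

After the setup, the approximate solution $\cS(b)$ of $Ad=b$ is computed with at most $T$ evaluations by
\begin{equation}\label{eq:sweep}
u_0=0,\qquad u_{t+1}=u_t+Z_t\big(b-\tA(u_t)\big)\quad(0\le t<T),\qquad \cS(b)=u_T .
\end{equation}
The outer iteration is a standard damped inexact Newton scheme (cf.\ \cite{EW,PT}). We write $F_k=F(x_k)$.

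\begin{algorithm}[ht]
\caption{Derivative-free LM algorithm with bootstrapped directions.}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\R^n$, $\varepsilon\ge0$, the parameters \eqref{eq:param}, and $\tau=\mu^2/(16L)$.
\FOR{$k=0,1,\dots$}
\STATE If $\norm{F_k}\le\varepsilon$, stop.
\STATE If $k=0$, or step $k-1$ was rejected, or $\alpha_{k-1}<1$, run Algorithm \ref{alg:setup} afresh at $z=x_k$.
\STATE Set $d_k=\cS(-F_k)$ and $\alpha_k=\min\{1,\tau/\norm{F_k}\}$.
\STATE If $\norm{F(x_k+\alpha_kd_k)}\le(1-\alpha_k/2)\norm{F_k}$, accept the step and set $x_{k+1}=x_k+\alpha_kd_k$. Otherwise reject it and set $x_{k+1}=x_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Mean-square accurate Jacobian models}\label{sec:models}

In this section, we recall three known inequalities, estimate the error of the models along Gaussian directions, and then prove that $\cS$ inverts the Jacobian. The only properties of $F$ that we use are $A\in\cJ_\mu$ and \eqref{eq:probe}.

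\begin{theorem}[Gordon \cite{Gordon}; see {\cite[Theorem 9.21]{FR}}]\label{thm:gordon}
Let $\Omega$ be a nonempty subset of the unit sphere of $\R^N$, and let $g\in\R^N$ and $G\in\R^{N\times p}$ be Gaussian. For every $u>0$,
\[
\P\Big(\inf_{y\in\Omega}\norm{G^Ty}\le\sqrt{p-1}-\E\sup_{y\in\Omega}g^Ty-u\Big)\le e^{-u^2/2}.
\]
\end{theorem}

Here $\sqrt{p-1}$ is a lower bound for the expected length of a Gaussian vector in $\R^p$. We also use the Gaussian concentration bound
\begin{equation}\label{eq:conc}
\P\big(\normF G>2\sqrt{pN}\big)\le e^{-pN/2},
\end{equation}
and the Golden-Thompson inequality $\tr e^{U+V}\le\tr(e^Ue^V)$ for symmetric $U,V$ \cite[Section IX.3]{Bhatia}.

For a Gaussian vector $g$ we have $\E\norm{(B-A)Dg}^2=\normF{(B-A)D}^2$. The next lemma controls this mean-square error without any condition on $D$. For a single row and $s=0$ it is a weighted form of the restricted eigenvalue bound of Raskutti et al.\ \cite{RWY}. The norm $\normA{\cdot}$ appears when the rows are summed.

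\begin{lemma}\label{lem:cs}
Let $D\in\R^{n\times N}$ be fixed and let $G\in\R^{N\times p}$ be Gaussian, with $p\ge\max\{3,128s\Lambda\}$. With probability at least $1-e^{-p/64}$,
\begin{equation}\label{eq:cs}
\normF{(S+E)D}\le\frac4{\sqrt p}\normF{(S+E)DG}+12\sqrt{\frac\Lambda p}\,\normA E\normF D
\end{equation}
for all $E\in\R^{m\times n}$ and all $S\in\R^{m\times n}$ with at most $2s$ nonzero entries per row.
\end{lemma}

\begin{proof}
Write the $j$-th row of $D$ as $w_jc_j^T$, where $w_j\ge0$ and $\norm{c_j}=1$. Then $\norm w=\normF D$. Let $\mathcal K$ be the convex hull of $\pm c_1,\dots,\pm c_n$, and put $R=\sqrt p/(8\sqrt{2\Lambda})$. For an index set $\mathcal I$ of size $\min\{2s,n\}$, let $U_{\mathcal I}$ be the span of the $c_j$ with $j\in\mathcal I$, let $\Pi$ be the orthogonal projector onto it, and define
\[
\Omega_{\mathcal I}=\{y\in U_{\mathcal I}+R\mathcal K\mid\norm y=1\}.
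\]
Empty sets $\Omega_{\mathcal I}$ can be ignored. Each $y\in\Omega_{\mathcal I}$ has the form $\Pi y+R(I-\Pi)c$ with $c\in\mathcal K$. Therefore
\[
\E\sup_{y\in\Omega_{\mathcal I}}g^Ty\le\E\norm{\Pi g}+R\,\E\max_j|g^T(I-\Pi)c_j|
\le\sqrt{2s}+R\sqrt{2\Lambda}\le\frac{\sqrt p}4 .
\]
We apply Theorem \ref{thm:gordon} with $u=\sqrt p/4$ and note that $\sqrt{p-1}\ge3\sqrt p/4$. Outside an event of probability at most $n^{2s}e^{-p/32}\le e^{-p/64}$, we get $\norm{G^Ty}\ge\sqrt p/4$ on all the sets $\Omega_{\mathcal I}$.

Let $y_i^T$ be the $i$-th row of $(S+E)D$, and put $\gamma_i=\sum_j|E_{ij}|w_j$. Then $y_i\in U_{\mathcal I}+\gamma_i\mathcal K$ for some $\mathcal I$. Either $\norm{y_i}\le\gamma_i/R$, or $y_i/\norm{y_i}\in\Omega_{\mathcal I}$. In both cases,
\[
\norm{y_i}\le\frac4{\sqrt p}\norm{G^Ty_i}+\frac{\gamma_i}R .
\]
Take the Euclidean norm over $i$. Since $\norm\gamma=\norm{\,|E|w}\le\normA E\normF D$ and $1/R\le12\sqrt{\Lambda/p}$, we obtain \eqref{eq:cs}.
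\end{proof}

\begin{definition}
A pair $(D,G)$ with $D\in\R^{n\times N}$, $G\in\R^{N\times p}$ and $N\le nT$ is called \emph{good} if \eqref{eq:cs} holds for all $S,E$ as in Lemma \ref{lem:cs}, and $\normF G\le2\sqrt{pN}$.
\end{definition}

If $D$ and $p\ge p_0$ are fixed and $G$ is Gaussian, then Lemma \ref{lem:cs} and \eqref{eq:conc} give
\begin{equation}\label{eq:bad}
\P\big((D,G)\text{ is not good}\big)\le2e^{-p_0/64}\le\frac1{3T(\bar r+1)} .
\end{equation}
Because of finite difference errors, the directions \eqref{eq:dir} are not exactly Gaussian. We allow a relative perturbation of size $\omega=30\sqrt{nT}\,\eta/\mu$, which is less than $1$.

\begin{lemma}\label{lem:model}
Let $(D,G)$ be good, and suppose that the columns of $D\widetilde G$ have been probed, where $\normF{\widetilde G-G}\le\omega\normF G$. Then every $B\in\cC$ satisfies
\begin{equation}\label{eq:model}
\normF{(B-A)D}\le\Big(\frac\mu{64\ell}+\frac\mu{32}\sqrt{\frac{p_1}p}\Big)\normF D .
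\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:probe} and \eqref{eq:C}, $\normF{(B-A)D\widetilde G}\le2\eta\normF{D\widetilde G}$. Also $\norm{B-A}\le2M$. Hence
\[
\normF{(B-A)DG}\le(4\eta+2M\omega)\norm D\normF G
\le64\kappa\sqrt{nT}\,\eta\cdot2\sqrt{pnT}\,\normF D .
\]
Now $B-A=S+E$, where $S$ has at most $2s$ nonzero entries per row and $\normA E\le2K$. So \eqref{eq:cs} yields
\[
\normF{(B-A)D}\le\big(512\kappa nT\eta+24K\sqrt{\Lambda/p}\,\big)\normF D .
\]
Inserting $\eta$ and $p_1$ from \eqref{eq:param} gives \eqref{eq:model}.
\end{proof}

Next we pass from the error of the models to the error of the LM step.

\begin{lemma}\label{lem:Z}
If $B_1,\dots,B_r$ satisfy \eqref{eq:family}, then the matrix $Z$ in \eqref{eq:Z} satisfies $\norm Z\le5/\mu$ and, for every $D$,
\[
\normF{(I-ZA)D}\le\frac5\mu\max_j\normF{(B_j-A)D}.
\]
\end{lemma}

\begin{proof}
Let $\mathbf B=r^{-1/2}[B_1^T\ \cdots\ B_r^T]^T$ and $\mathbf I=r^{-1/2}[I_m\ \cdots\ I_m]^T$. Then $\mathbf B^T\mathbf B=\bar B^T\bar B+\Gamma$ and $\mathbf B^T\mathbf I=\bar B^T$. Thus $Z=\mathbf B^+\mathbf I$ and $I-ZA=\mathbf B^+(\mathbf B-\mathbf IA)$. Both claims follow from $\norm{\mathbf B^+}\le5/\mu$ and $\norm{\mathbf I}=1$.
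\end{proof}

We now analyze Algorithm \ref{alg:convex}. Denote by $G_j$ the matrix of the Gaussian vectors drawn in its $j$-th iteration.

\begin{lemma}\label{lem:convex}
Let $s=0$ and $M=K$.
\begin{enumerate}[\rm(i)]
\item Any family returned by Algorithm \ref{alg:convex} satisfies \eqref{eq:family}.
\item The algorithm makes at most $(1+2\log_2n)\ell^3p_1+\bar r(p_0+1)$ probes.
\item If all the pairs $(\Delta_j,G_j)$ are good, the algorithm does not fail.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\phi_r\le1/n$, then $H_r\succeq(\log n)I$. Since $r\le\bar r\le18\rho^2\log n$, the left side of \eqref{eq:family} equals $K^2H_r/r\succeq(\mu^2/18)I$.

(ii) For $i\le j$ we have $H_i\preceq H_j$. The Golden-Thompson inequality and the monotonicity of eigenvalues give $\tr(\Phi_i\Phi_j)\ge\tr e^{-(H_i+H_j)/2}\ge\phi_j$. Hence
\begin{equation}\label{eq:increment}
\normF{\Phi_i-\Phi_j}^2=\phi_i+\phi_j-2\tr(\Phi_i\Phi_j)\le\phi_i-\phi_j .
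\end{equation}
Call the iterations that share a value of $a$ an epoch. We have $\phi_0=n$ and $\phi_a>1/n$, and $\phi_a$ is at least halved from one epoch to the next. So there are at most $1+2\log_2n$ epochs.

Within an epoch, $j-a<2^{\ell-1}$, so $h$ takes at most $\ell-1$ values. For a fixed $h$, the relevant numbers $j-a$ are odd multiples of $2^h$, and the intervals $(j-2^h,j]$ are disjoint. By \eqref{eq:increment}, the corresponding terms $\normF{\Delta_j}^2$ sum to at most $\phi_a$. Including $\Delta_a$, we find that the sum of $\normF{\Delta_j}^2$ over the epoch is at most $\ell\phi_a$. This proves (ii).

(iii) Fix $j$ and the corresponding $a$. For $a\le i\le j$ we have $\normF{\Delta_i}^2\le\phi_a$. Lemma \ref{lem:model} with $\widetilde G=G_i$ and the number of probes in iteration $i$ give
\[
\normF{(B_{j+1}-A)\Delta_i}\le\Big(\frac\mu{64\ell}+\frac\mu{32\ell}\Big)\sqrt{\phi_a}.
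\]
Removing the binary digits of $j-a$ one at a time, starting from the lowest, expresses $\Phi_j$ as a sum of at most $\ell$ of these $\Delta_i$. Since $\phi_a\le2\phi_j$, it follows that $\normF{(B_{j+1}-A)\Phi_j}\le\frac\mu2\sqrt{\phi_j}$. On the other hand, $\normF{A\Phi_j}\ge\mu\sqrt{\phi_j}$. Hence $\normF{B_{j+1}\Phi_j}^2\ge\mu^2\phi_j/4$.

The matrix $W=K^{-2}B_{j+1}^TB_{j+1}$ satisfies $0\preceq W\preceq I$, so $e^{-W}\preceq I-W/2$. By the Golden-Thompson inequality,
\[
\phi_{j+1}\le\tr\big(e^{-H_j}e^{-W}\big)\le\phi_j-\frac{\normF{B_{j+1}\Phi_j}^2}{2K^2}\le\Big(1-\frac1{8\rho^2}\Big)\phi_j .
\]
If the algorithm has not returned earlier, then $\phi_{\bar r}\le ne^{-\bar r/(8\rho^2)}\le1/n$, and it returns in its last iteration.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose that $A\in\cJ_\mu$ and \eqref{eq:probe} holds. Algorithm \ref{alg:setup} makes at most $N_{\rm set}$ probes, where
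\begin{equation}\label{eq:Nset}
N_{\rm set}=\begin{cases}
O\big((s+\rho^2)\log^3(n\kappa)\big)&\text{in Variant I},\\[1mm]
O\big(\rho^2\ell^3\log^3(n\rho)\big)&\text{in Variant II}.
\end{cases}
\end{equation}
With probability at least $2/3$, there is a matrix $X\in\R^{n\times m}$ such that
\begin{equation}\label{eq:X}
\norm{I-XA}\le\frac1{8\kappa},\qquad
\normF X\le\frac{15\sqrt n}\mu,\qquad
\norm{\cS(b)-Xb}\le\frac{\norm b}{64M}\quad\forall b\in\R^m .
\end{equation}
If $m=n$, then \eqref{eq:X} implies
\begin{equation}\label{eq:newton}
\norm{A\cS(b)-b}\le\frac14\norm b,\qquad \norm{\cS(b)}\le\frac5{4\mu}\norm b,\qquad\forall b\in\R^n .
\end{equation}
\end{theorem}

\begin{proof}
The directions \eqref{eq:dir} cost $(t+1)(p_0+p_1)$ probes at level $t$. Summing over $t$, and adding $T$ times the bound of Lemma \ref{lem:convex}(ii) in Variant II, gives \eqref{eq:Nset}. By Lemmas \ref{lem:Z} and \ref{lem:convex}(i), $\norm{Z_t}\le5/\mu$ in every realization.

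Put $R_t=I-Z_tA$, and define $D_t\in\R^{n\times(t+1)n}$ by
\begin{equation}\label{eq:D}
D_0=I,\qquad D_{t+1}=\big[\,2R_tD_t\ \ \ I\,\big].
\end{equation}
The algorithm does not know these matrices. Let $G^{(t)}$ be the matrix whose $p_0+p_1$ columns are the stacked vectors $g=(g_0;\dots;g_t)$ drawn at level $t$. It is Gaussian and independent of the earlier levels, which determine $D_t$. Likewise, in Algorithm \ref{alg:convex} both $\Delta_j$ and the size of $G_j$ are determined before $G_j$ is drawn. There are at most $T(\bar r+1)$ pairs $(D_t,G^{(t)})$ and $(\Delta_j,G_j)$ in total. Applying \eqref{eq:bad} conditionally on the past, we find that all of them are good with probability at least $2/3$. We assume this from now on. In particular, Algorithm \ref{alg:convex} never fails.

We show by induction that
\begin{equation}\label{eq:Dbound}
\normF{D_t}^2\le2n,\qquad 0\le t\le T .
\end{equation}
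This is clear for $t=0$. Suppose that it holds up to some $t<T$, and consider one run of \eqref{eq:dir} at level $t$. Put $\xi_0=0$ and $\xi_{i+1}=2Z_i(Av_i-\tA(v_i))$. Then $v_{i+1}=2R_iv_i+g_{i+1}+\xi_{i+1}$, so
\[
v_i=D_i\,(g_0+\xi_0;\dots;g_i+\xi_i),\qquad 0\le i\le t .
\]
Let $\xi=(\xi_0;\dots;\xi_t)$. From $\norm{\xi_{i+1}}\le10\eta\norm{v_i}/\mu$ and the induction hypothesis,
\[
\norm\xi\le\sqrt T\,\frac{10\eta}\mu\sqrt{2n}\,(\norm g+\norm\xi)\le\frac\omega2(\norm g+\norm\xi).
\]
Thus $\norm\xi\le\omega\norm g$. The probed vectors $v_t$ are therefore the columns of $D_t\widetilde G$ for a matrix $\widetilde G$ with $\normF{\widetilde G-G^{(t)}}\le\omega\normF{G^{(t)}}$. By Lemma \ref{lem:model}, every model $B$ selected at level $t$ satisfies $\normF{(B-A)D_t}\le\frac{3\mu}{64}\normF{D_t}$. Lemma \ref{lem:Z} then gives $\normF{R_tD_t}\le\frac14\normF{D_t}$, and so
\[
\normF{D_{t+1}}^2=4\normF{R_tD_t}^2+n\le\frac14\normF{D_t}^2+n\le2n .
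\]
This proves \eqref{eq:Dbound}.

Write $P_{t,i}=R_{t-1}\cdots R_i$ for $i<t$, and $P_{t,t}=I$. The blocks of $D_t$ are the matrices $2^{t-i}P_{t,i}$. Hence \eqref{eq:Dbound} implies, for $0\le i\le t\le T$,
\begin{equation}\label{eq:P}
\normF{P_{t,i}}\le2^{i-t}\sqrt{2n},\qquad
\sum_{j<t}\normF{P_{t,j+1}Z_j}\le\beta:=\frac{15\sqrt n}\mu .
\end{equation}
Define $X=\sum_{i<T}P_{T,i+1}Z_i$. Then $\normF X\le\beta$. Since $P_{T,i+1}Z_iA=P_{T,i+1}-P_{T,i}$, we have $I-XA=P_{T,0}$, whose norm is at most $2^{-T}\sqrt{2n}\le1/(8\kappa)$.

Now consider \eqref{eq:sweep} for an arbitrary $b$. With $\zeta_i=Au_i-\tA(u_i)$,
\[
u_t=\sum_{i<t}P_{t,i+1}Z_i(b+\zeta_i).
\]
By \eqref{eq:probe} and \eqref{eq:P}, the number $U=\max_{t\le T}\norm{u_t}$ satisfies $U\le\beta(\norm b+\eta U)$. As $\beta\eta\le1/2$, we get $U\le2\beta\norm b$. Consequently
\[
\norm{\cS(b)-Xb}\le\beta\eta U\le\frac{450\,n\eta}{\mu^2}\norm b\le\frac{\norm b}{64M},
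\]
which establishes \eqref{eq:X}.

Finally, let $m=n$. Then $\norm{AXb-b}=\norm{A(XA-I)A^{-1}b}\le\norm b/8$, and $\norm{A(\cS(b)-Xb)}\le\norm b/64$. This gives the first bound in \eqref{eq:newton}. The second follows from it and $\smin(A)\ge\mu$.
\end{proof}

We call a setup \emph{successful} if \eqref{eq:X} holds for some $X$.

\section{Almost-sure global convergence and evaluation complexity}\label{sec:conv}

In this section, we apply Theorem \ref{thm:main} to \eqref{eq:nls}. Square systems are treated from an arbitrary starting point, and overdetermined problems near a point of small residual.

\begin{assumption}\label{ass:lip}
$F$ is continuously differentiable, and $\norm{J(x)-J(y)}\le L\norm{x-y}$ for all $x,y\in\R^n$.
\end{assumption}

\begin{assumption}\label{ass:square}
$m=n$, and $J(x)\in\cJ_\mu$ whenever $\norm{F(x)}\le\norm{F(x_0)}$.
\end{assumption}

The splitting of $J(x)$ and the pattern of its sparse part may vary with $x$. The norms $\norm{F_k}$ generated by Algorithm \ref{alg:outer} do not increase, so Theorem \ref{thm:main} applies at every base point. We first describe the effect of one successful setup.

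\begin{lemma}\label{lem:step}
Let Assumptions \ref{ass:lip} and \ref{ass:square} hold, and suppose that a successful setup is performed in iteration $k$ of Algorithm \ref{alg:outer}.
\begin{enumerate}[\rm(i)]
\item If $\norm{F_k}>\tau$, then step $k$ is accepted and $\norm{F_{k+1}}\le\norm{F_k}-\tau/2$.
\item If $\norm{F_k}\le\tau$, then all steps $j\ge k$ are accepted with $\alpha_j=1$, and no further setup is performed.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $\alpha_k\norm{F_k}=\tau$. By \eqref{eq:newton} and Assumption \ref{ass:lip},
\begin{align*}
\norm{F(x_k+\alpha_kd_k)}
&\le(1-\alpha_k)\norm{F_k}+\frac{\alpha_k}4\norm{F_k}+\frac L2\alpha_k^2\norm{d_k}^2\\
&\le\Big(1-\frac{3\alpha_k}4+\frac{25L\tau}{32\mu^2}\alpha_k\Big)\norm{F_k}
\le\Big(1-\frac{\alpha_k}2\Big)\norm{F_k}.
\end{align*}

(ii) Suppose that steps $k,\dots,j-1$ have been accepted with unit length. Then the base point is still $x_k$, $\alpha_j=1$, and $\norm{F_i}\le2^{k-i}\tau$ for $k\le i\le j$. By \eqref{eq:newton}, $\sum_{i=k}^j\norm{d_i}\le5\tau/(2\mu)$. So $\norm{J(x)-J(x_k)}\le5\mu/32$ on the segment from $x_j$ to $x_j+d_j$, and
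\[
\norm{F(x_j+d_j)}\le\norm{F_j+J(x_k)d_j}+\frac{5\mu}{32}\norm{d_j}
\le\Big(\frac14+\frac{25}{128}\Big)\norm{F_j}\le\frac12\norm{F_j}.
\]
Thus step $j$ is accepted, and (ii) follows by induction.
\end{proof}

\begin{theorem}\label{thm:global}
Let Assumptions \ref{ass:lip} and \ref{ass:square} hold. If $\varepsilon=0$, then with probability one Algorithm \ref{alg:outer} stops at a zero of $F$ or converges to one. If $\varepsilon>0$, it stops at a point with $\norm{F(x)}\le\varepsilon$ after an expected number of evaluations
\begin{equation}\label{eq:total}
O\Big(N_{\rm set}\Big(1+\frac{L\norm{F(x_0)}}{\mu^2}\Big)+\log(n\kappa)\log\Big(2+\frac{\mu^2}{L\varepsilon}\Big)\Big),
\end{equation}
where $N_{\rm set}$ is given by \eqref{eq:Nset}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:step}, no realization contains more than $Q=1+2\norm{F_0}/\tau$ successful setups. Let $\nu$ be the total number of setups. Whether the $i$-th setup takes place is decided before its random vectors are drawn, and it succeeds with conditional probability at least $2/3$. Hence
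\[
Q\ge\sum_{i\ge1}\P(\nu\ge i\text{ and setup $i$ is successful})\ge\frac23\sum_{i\ge1}\P(\nu\ge i)=\frac23\,\E\nu .
\]
In particular, $\nu$ is finite almost surely.

An iteration without a setup is preceded by an accepted step of unit length. That step at least halves a residual norm lying in $(\varepsilon,\tau]$. For $\varepsilon>0$ there are therefore at most $\max\{0,\lceil\log_2(\tau/\varepsilon)\rceil\}$ such iterations. Apart from its setup, each iteration uses at most $T+1$ evaluations. This proves \eqref{eq:total}.

Let $\varepsilon=0$, and suppose that the algorithm does not stop. After the last setup, $\norm{F_k}$ is at least halved in every iteration. Since $\norm{Z_t}\le5/\mu$ and $\norm{\tA(v)}\le(M+\eta)\norm v$, the ratio $\norm{d_k}/\norm{F_k}$ is bounded, whether or not that setup was successful. Thus $\{x_k\}$ is a Cauchy sequence, and its limit is a zero of $F$.
\end{proof}

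For $m>n$, the function $f$ may have local minimizers that are not global, even if $J$ has full column rank everywhere. Our result for this case is local.

\begin{theorem}\label{thm:local}
Let $m\ge n$, let Assumption \ref{ass:lip} hold, and let $J(x_0)\in\cJ_\mu$. Suppose that a point $x^*$ satisfies
\[
\max\Big\{\norm{x_0-x^*},\ \frac{32\sqrt n}\mu\norm{F(x^*)}\Big\}\le\delta:=\frac\mu{120L\sqrt n}.
\]
Perform one setup at $x_0$, and set $x_{k+1}=x_k+\cS(-F_k)$. With probability at least $2/3$,
\[
\norm{x_k-x^*}\le2^{-k}\norm{x_0-x^*}+\frac{32\sqrt n}\mu\norm{F(x^*)},\qquad\forall k\ge0 .
\]
In particular, if $F(x^*)=0$, an error $\varepsilon<\delta$ is reached with $N_{\rm set}+O(\log(n\kappa)\log(2\delta/\varepsilon))$ evaluations.
\end{theorem}

\begin{proof}
Assume that the setup is successful. Put $A=J(x_0)$ and $y_k=x_k-x^*$, and suppose that $\norm{y_k}\le\delta$. Then $F_k=F(x^*)+Ay_k+q_k$ with $\norm{q_k}\le2L\delta\norm{y_k}$. In particular, $\norm{F_k}\le\norm{F(x^*)}+2M\norm{y_k}$. We have
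\[
y_{k+1}=(I-XA)y_k-X\big(F(x^*)+q_k\big)+\big(\cS(-F_k)+XF_k\big).
\]
So \eqref{eq:X} gives
\[
\norm{y_{k+1}}\le\Big(\frac18+\frac14+\frac1{32}\Big)\norm{y_k}+\frac{16\sqrt n}\mu\norm{F(x^*)}
\le\frac12\norm{y_k}+\frac{16\sqrt n}\mu\norm{F(x^*)}.
\]
The right side is at most $\delta$. Hence the recursion holds for all $k$, and the claim follows.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, we show that the cost of a Newton step in Theorem \ref{thm:main} is optimal up to logarithms, that randomization is essential, and that the theorem extends neither to Jacobian recovery nor to large residuals. We make no claim about the optimality of the number of outer iterations in \eqref{eq:total}.

All problems in this section are affine, $F(x)=Ax-b$. In the lower bounds we reveal $b$ to the algorithm, so that an evaluation is equivalent to a product with $A$. The algorithm may be adaptive and may perform unlimited computation.

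For $m=n$, consider the task of finding $x$ with
\begin{equation}\label{eq:task}
\norm{Ax-b}\le\tfrac12\norm b .
\end{equation}
Let $N_{\rm ran}$ be the least number of evaluations with which a randomized algorithm achieves \eqref{eq:task} with probability at least $2/3$, for every $A\in\cJ_\mu$ and every $b$. Let $N_{\rm det}$ be the corresponding number for deterministic algorithms.

We use the following consequence of the hidden Haar theorem \cite[Theorem 3.1]{DEM}, and include its short proof.

\begin{lemma}\label{lem:haar}
Let $Q$ be a uniformly distributed orthogonal $d\times d$ matrix, and let $a=Q^Te_1$. Suppose that a deterministic algorithm computes $N\le d$ products with $Q$ along linearly independent directions. Let $\Pi$ be the orthogonal projector onto their span. Then $\E\norm{\Pi a}^2=N/d$. Given the answers, $\Pi a$ is determined and $(I-\Pi)a$ has a symmetric distribution.
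\end{lemma}

\begin{proof}
We may orthonormalize the directions $v_1,\dots,v_N$ as they are chosen. By invariance and induction on $j$, given the first $j$ answers, $Q$ is a uniformly distributed isometry from $\{v_1,\dots,v_j\}^\perp$ onto $\{Qv_1,\dots,Qv_j\}^\perp$. Thus $Qv_1,\dots,Qv_N$ is a uniformly distributed orthonormal frame. The claims follow from $v^Ta=e_1^TQv$.
\end{proof}

The randomized lower bound is obtained by embedding the hard instance of \cite{DEM} in the class $\cJ_\mu$.

\begin{theorem}\label{thm:ran}
Let $d=\min\{n,\max\{s,\lfloor\rho^2\rfloor\}\}$. Then
\[
\frac d2-1\le N_{\rm ran}\le\min\big\{n+1,\ O\big((s+\rho^2)\log^3(n\kappa)\big)\big\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:newton} and from the fact that $n+1$ evaluations determine $F$.

For the lower bound, scale so that $\mu=1$. Take $A=\operatorname{diag}(Q,I_{n-d})$ and $b=e_1$, with $Q$ as in Lemma \ref{lem:haar}. This matrix is orthogonal, has at most $d$ nonzero entries per row, and satisfies $\normA A\le\sqrt d$. Since $d\le s$ or $d\le\rho^2$, it belongs to $\cJ_\mu$.

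By fixing the random choices of the algorithm, we obtain a deterministic algorithm that uses $N=N_{\rm ran}$ products and succeeds with probability at least $2/3$ over $Q$. We may assume that $N+1\le d$. Let $x'$ consist of the first $d$ coordinates of its output $x$, and count $x'$ as one more direction. Dependent directions can be replaced by independent ones. Then
\[
\norm{Ax-b}\ge\norm{x'-a}\ge\norm{(I-\Pi)a},
\]
so success implies $\norm{\Pi a}^2\ge3/4$. Lemma \ref{lem:haar} and Markov's inequality give $\frac23\le\frac43\cdot\frac{N+1}d$.
\end{proof}

For deterministic algorithms we use a resisting oracle. Its hidden vectors are confined to coordinate blocks, which keeps $\normA A$ small.

\begin{theorem}\label{thm:det}
We have $N_{\rm det}=O(s\Lambda+\rho\sqrt{n\Lambda})$. If $3\le\rho\le\sqrt n$, then
\[
N_{\rm det}\ge\frac{\rho\sqrt n}{12}-1 .
\]
Consequently, for $\rho\ge3$, the number $N_{\rm det}$ has order $\min\{n,s+\rho\sqrt n\}$ up to a factor $O(\Lambda)$.
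\end{theorem}

\begin{proof}
We begin with the lower bound, and again take $\mu=1$. Put
\[
h=\lfloor(\rho-1)^2/4\rfloor,\qquad k=\big\lfloor\sqrt{n/(2h)}\big\rfloor,\qquad q=hk .
\]
Then $h,k\ge1$, $h\ge\rho^2/18$, and $q\ge\sqrt{nh/8}\ge\rho\sqrt n/12$. Since $2qk\le n$, there are $k$ disjoint blocks of $2q$ coordinates, which we index modulo $k$. We shall choose orthonormal vectors $u_1,\dots,u_q$, with $u_i$ supported in block $i$, and set
\[
A=I+\sum_{i=1}^q(u_{i+1}-u_i)u_i^T,\qquad u_{q+1}=u_1,\qquad b=u_1 .
\]
This matrix permutes the $u_i$ cyclically and fixes their orthogonal complement. So it is orthogonal, and $A^{-1}b=u_q$. Each of $\sum_iu_iu_i^T$ and $\sum_iu_{i+1}u_i^T$ has at most one nonzero block in every block row and block column, and these blocks have Frobenius norm $\sqrt h$. Hence $\normA A\le1+2\sqrt h\le\rho$, and $A\in\cJ_\mu$.

Suppose that an algorithm evaluates $F$ at $x_1,\dots,x_N$, where $N\le q-2$, and outputs $x_{N+1}$. Put $x_j=0$ for $j>N+1$. Fix $u_1$ in advance. Once $x_j$ is known, for $j\le q-1$, choose $u_{j+1}$ in its block orthogonal to $x_1,\dots,x_j$ and $u_1,\dots,u_j$. This is possible because $2j<2q$. The product
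\[
Ax_j=x_j+\sum_{i\le j}(u_{i+1}-u_i)u_i^Tx_j
\]
depends only on vectors already chosen, so all answers agree with the final matrix. But $u_q\perp x_{N+1}$, and therefore $\norm{Ax_{N+1}-b}=\norm{x_{N+1}-u_q}\ge1$. Thus $N_{\rm det}\ge q-1$.

For the upper bound, evaluate $F(0)=-b$. Let $p=\lceil128s\Lambda+3\rho\sqrt{n\Lambda}\,\rceil$. By Lemma \ref{lem:cs}, there is a fixed $G\in\R^{n\times p}$ for which \eqref{eq:cs} holds with $D=I$. Compute $AG$, and choose $B\in\cJ$ with $BG=AG$. Then
\[
\normF{B-A}^2\le576K^2n\Lambda/p\le192\mu^2\rho\sqrt{n\Lambda}.
\]
We continue with Broyden updates \cite{Broyden}. If $\smin(B)<\mu/2$, let $v$ be a unit vector with $\norm{Bv}<\mu/2$. Otherwise let $v=B^{-1}b$, so that $\norm v\le2\norm b/\mu$. Compute $Av$. In either case, $v$ satisfies \eqref{eq:task} or $\norm{(A-B)v}>\mu\norm v/4$. In the latter event, replacing $B$ by $B+(A-B)vv^T/\norm v^2$ decreases $\normF{B-A}^2$ by more than $\mu^2/16$. This can happen only $O(\rho\sqrt{n\Lambda})$ times.

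The last assertion follows from these bounds, Theorem \ref{thm:ran}, and $N_{\rm ran}\le N_{\rm det}\le n+1$.
\end{proof}

For $s=0$ and $\rho=\kappa=3$, Theorems \ref{thm:ran} and \ref{thm:det} give $N_{\rm ran}=O(\log^3n)$ and $N_{\rm det}=\Omega(\sqrt n)$. Finally, we show that one dense row makes the two remaining tasks of the introduction expensive.

\begin{theorem}\label{thm:impossible}
Consider randomized algorithms that succeed with probability at least $2/3$ on every instance.
\begin{enumerate}[\rm(i)]
\item Finding $B$ with $\norm{B-A}\le1/4$ requires at least $(n-1)/4$ evaluations, even for square matrices with $\normA A\le2$ and $\smin(A)\ge1/2$.
\item Finding $x$ with $\norm{A^T(Ax-b)}\le1/8$ requires at least $n/4$ evaluations, even if $m=n+1$, $\normA A\le\sqrt2$, $\smin(A)\ge1$ and $\norm b=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a$ be uniformly distributed on the unit sphere of $\R^d$. Suppose that $N\le d$ adaptive queries $a^Tv$ produce $\hat a$ with $\norm{\hat a-a}\le1/4$, with probability at least $2/3$. As before, we may assume that the algorithm is deterministic. Lemma \ref{lem:haar} applies, because $a^Tv$ can be read off from $Qv$. If $\norm{(I-\Pi)a}>1/4$, then at most one of the two points $\Pi a\pm(I-\Pi)a$ lies within $1/4$ of $\hat a$. By symmetry and Markov's inequality,
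\[
\frac23\le\frac12+\frac12\,\P\Big(\norm{\Pi a}^2\ge\frac{15}{16}\Big)\le\frac12+\frac{8N}{15d}.
\]
Hence $N\ge d/4$.

For (i), take $d=n-1$ and
\[
A=\begin{bmatrix}I_{n-1}&0\\ a^T&1\end{bmatrix}.
\]
Then $\normA A\le2$ and $\norm{A^{-1}}\le2$. An evaluation can be simulated by one query $a^Tv$, and the last row of $B$ provides $\hat a$.

For (ii), take $d=n$ and $F(x)=(x;\ a^Tx-1)$. This problem satisfies the stated bounds, and $A^T(Ax-b)=(I+aa^T)(x-a/2)$. So $\norm{A^T(Ax-b)}\le1/8$ implies that $\hat a=2x$ is within $1/4$ of $a$.
\end{proof}

\end{document}
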